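\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{The optimal error bound for completely perturbed Schatten $p$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Schatten $p$-minimization with $0<p<1$ recovers low-rank matrices under weaker conditions than nuclear norm minimization. Its known error bounds, however, contain the Schatten $p$ quasi-norm of the tail, which can far exceed the nuclear norm. We replace this term by a smaller one. With $M$ measurements, at most $\sqrt M$ singular values are charged in the quasi-norm, and each later singular value $\sigma_i$ enters linearly with weight at most $(M/i)^{1/p-1}$. For every matrix, the new bound matches the worst-case error over restricted isometries, up to constant factors in the error and in the rank. It holds with both noise and a perturbed transformation, under any restricted isometry threshold that is valid for exact unperturbed recovery. The main tool is a weighted rank reduction principle for arbitrary linear systems, which goes beyond the Barvinok--Pataki bound.
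\end{quote}

\section{Introduction}

Low-rank matrix recovery seeks a matrix $X\in\R^{m\times n}$, $m\le n$, from the observations
\begin{align}
\hat y=y+z,\qquad y=\A(X),
\end{align}
where $\A:\R^{m\times n}\to\R^M$ is linear and $z$ is noise. In the completely perturbed model, studied for vectors by Herman and Strohmer \cite{HS}, the decoder knows only $\Ah=\A+\E$. For $0<p<1$ and a tolerance $\eta\ge0$, it solves
\begin{align}\label{P}
\min_{W\in\R^{m\times n}}\|W\|_p^p=\sum_i\sigma_i(W)^p\quad\mbox{s.t.}\quad\|\Ah(W)-\hat y\|_2\le\eta .
\end{align}

Huang, Wang, Zhang and Wang \cite{HWZW} analysed \eqref{P}, extending the vector result of \cite{IN}. They take $\eta$ to be a total noise level $\epsilon'_{\A,r,y}$, require the tail of $X$ to be small, and assume the restricted isometry property (RIP) in the form
\begin{align}\label{oldcond}
\delta_{2ar}<\frac{2+\sqrt2a^{1/2-1/p}}{(1+\sqrt2a^{1/2-1/p})(1+\epsilon_{\A}^{(2ar)})^2}-1,\qquad a>1,
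\end{align}
where $\epsilon_{\A}^{(2ar)}$ is the relative size of $\E$. Their main theorem bounds the error of a minimizer $X^*$ by
\begin{align}\label{oldbound}
\|X-X^*\|_F+\frac{\|X-X^*\|_p}{r^{1/p-1/2}}\le C\Big(\eta+\frac{\|X_{[r]^c}\|_p}{r^{1/p-1/2}}\Big).
\end{align}
Here $X_{[r]}$ is a best rank $r$ approximation of $X$, and $X_{[r]^c}=X-X_{[r]}$.

For $\E=0$, sharp RIP conditions were found by Cai and Zhang \cite{CZ} for $p=1$ and by Zhang and Li \cite{ZL} for $\ell_p$-minimization. Vector conditions pass to matrices by \cite{OMFH,YS}. The tail term has not been sharpened in the same way: the RIP bounds for $p<1$ in \cite{FL,SY,CK,MBS} all contain the $p$-quasi-norm of the tail, as \eqref{oldbound} does. This term can exceed its convex counterpart $\|X_{[r]^c}\|_*/\sqrt r$ by a factor of order $(m/r)^{1/p-1}$. For vectors and particular random ensembles, Saab and Y\i lmaz \cite{SY} obtain better estimates from a quotient property, following Wojtaszczyk \cite{Wo}. That property does not follow from the RIP.

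This paper determines the error that the RIP itself guarantees. First, we replace $\|X_{[r]^c}\|_p$ by a quantity $\Psi_r(X)$ that is never of larger order and can be smaller by a power of $m/r$. Second, we prove a matching lower bound for every $X$. Third, we remove the perturbation from the RIP condition, so that sharp unperturbed thresholds apply unchanged.

Section 2 states the results and Section 3 proves them. Section 4 evaluates the bounds for a flat tail, where a transition appears at $p=1/2$. Section 5 concludes.

\section{Notation and main results}

Throughout, $0<p<1$, $\gamma=1/p-1$ and $2\le 2r\le m\le n$. The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>m$. We write $\|\E\|_{op}^{(r)}$ for the supremum of $\|\E(Z)\|_2/\|Z\|_F$ over nonzero $Z$ of rank at most $r$.

\begin{definition}
The restricted isometry constant $\delta_\ell=\delta_\ell(\A)$ is the least $\delta\ge0$ such that $|\|\A(Z)\|_2^2-\|Z\|_F^2|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le\ell$. For $\ell\ge r$, we call $\delta^\star\in(0,1]$ a \emph{recovery threshold of order $\ell$} if the following holds for every linear map $\B$ on $\R^{m\times n}$ with $\delta_\ell(\B)<\delta^\star$: each $Z$ of rank at most $r$ is the unique minimizer of $\|W\|_p$ subject to $\B(W)=\B(Z)$.
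\end{definition}

Examples are $1/(1+\sqrt2a^{1/2-1/p})$ at order $2ar$ \cite{HWZW} and the sharp constant of \cite{ZL} at order $2r$. Another is $\sqrt{(t-1)/t}$ at order $tr$, $t\ge4/3$ \cite{CZ}, since the null space property of the nuclear norm implies that of $\|\cdot\|_p$.

The new tail term depends on $M$ and on the unused part of the tolerance. Suppose that
\begin{align}\label{slack}
\|\hat y-\Ah(X)\|_2\le\epsilon\le\eta,\qquad\mbox{and put}\quad\nu=\sqrt{\eta^2-\epsilon^2}.
\end{align}
The choice $\epsilon=\eta$, $\nu=0$ is allowed.

\begin{definition}
For integers $1\le k\le\sqrt M$, let
\begin{align}
\Gamma_k=\sum_{i>k}\min\{k,M/i\}^{\gamma}\sigma_i .
\end{align}
For an integer $1\le s\le\sqrt M/2$, let $k_s$ be the least integer $k\in[2s,\sqrt M]$ with $\Gamma_k\le\nu k^{1/p-1/2}$. If there is none, let $k_s=\lfloor\sqrt M\rfloor$. Put
\begin{align}
\Psi_s(X)=\Big(\sum_{s<i\le k_s}\sigma_i^p\Big)^{1/p}+\Gamma_{k_s}.
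\end{align}
\end{definition}

A map that recovers all matrices of rank $r$ is injective on the matrices supported on the first $2r$ rows. Hence $M\ge2rn\ge4r^2$ in the next theorem, and $\Psi_r(X)$ is defined.

\begin{theorem}\label{upper}
Let $\delta^\star$ be a recovery threshold of order $\ell$, and suppose that
\begin{align}\label{cond}
\delta_\ell(\A)<\delta^\star,\qquad \xi:=\frac{\|\E\|_{op}^{(r)}}{\sqrt{1-\delta_r(\A)}}<1 .
\end{align}
For every $X$ satisfying \eqref{slack}, every minimizer $X^*$ of \eqref{P} obeys
\begin{align}\label{main}
\|X-X^*\|_F+\frac{\|X_{[r]}-X^*\|_p}{r^{1/p-1/2}}\le C\Big(\eta+\xi\|X_{[r]}\|_F+\frac{\Psi_r(X)}{r^{1/p-1/2}}\Big).
\end{align}
The constant $C$ depends only on $p$ and on positive lower bounds for $\delta^\star-\delta_\ell$ and $1-\xi$. The term $\xi\|X_{[r]}\|_F$ may be omitted if $\xi\le\xi_0$, where $\xi_0>0$ depends only on $p$ and $\delta^\star-\delta_\ell$.
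\end{theorem}

\begin{theorem}\label{lower}
Let $t\ge1$ be an integer and let $0<\delta<1$. There are an integer $b$ and constants $c,C_0>0$, depending only on $p,t,\delta$, with the following property. Let $M\ge C_0rn$, let $X\in\R^{m\times n}$ be arbitrary, and let $0\le\epsilon\le\eta\le\|X\|_F$. Then there are $\A:\R^{m\times n}\to\R^M$ with $\delta_{tr}(\A)\le\delta$ and $z$ with $\|z\|_2\le\epsilon$ such that, for $\E=0$, every minimizer of \eqref{P} obeys
\begin{align}\label{low}
\|X-X^*\|_F\ge c\Big(\eta+\frac{\Psi_{br}(X)}{r^{1/p-1/2}}\Big).
\end{align}
\end{theorem}

The factor $b$ cannot be dropped. For $t=4$, $\delta<1/\sqrt2$ and $\eta=0$, matrices of rank $2r$ are recovered exactly, although $\Psi_r(X)>0$ for them.

\begin{remark}
For $k\ge2r$ we have $(k/2)\sigma_k^p\le\|X_{[r]^c}\|_p^p$ and $\Gamma_k\le k^\gamma\sigma_k^{1-p}\|X_{[r]^c}\|_p^p$. These give the first of the bounds
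\begin{align}\label{compare}
\Psi_r(X)\le2^{1/p}\|X_{[r]^c}\|_p,\qquad \Psi_r(X)\le k_r^\gamma\|X_{[r]^c}\|_* ,
\end{align}
and H\"older's inequality gives the second. If $\nu>0$, then $k_r\le\max\{2r,\lceil\|X_{[r]^c}\|_*^2/\nu^2\rceil\}$. Thus any positive slack yields a bound in terms of the nuclear norm of the tail that is free of $m,n,M$. If $\nu\ge\|X_{[r]^c}\|_*/\sqrt{2r}$, the tail term in \eqref{main} is at most $2^\gamma\|X_{[r]^c}\|_*/\sqrt r$.
\end{remark}

\begin{remark}
Theorem \ref{upper} contains the main theorem of \cite{HWZW}, apart from the values of the constants, which we do not optimize. Indeed, \eqref{oldcond} implies its own version with $\epsilon_\A^{(2ar)}=0$, which is a recovery threshold condition. It also gives
\[
\|\E\|_{op}^{(r)}\le\epsilon_\A^{(2ar)}\sqrt{1+\delta_{2ar}}<\sqrt2-\sqrt{1+\delta_{2ar}}\le(\sqrt2-1)\sqrt{1-\delta_r},
\]
so \eqref{cond} holds. The tolerance of \cite{HWZW} can be written as
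\[
\epsilon'_{\A,r,y}=\Big[\frac{\epsilon_\A^{(r)}\sqrt{1+\delta_r}\|X_{[r]}\|_F+\epsilon_\A\|\A\|_{op}\|X_{[r]^c}\|_F}{\sqrt{1-\delta_r}\|X_{[r]}\|_F-\sqrt{1+\delta_r}(\|X_{[r]^c}\|_F+\|X_{[r]^c}\|_*/\sqrt r)}+\epsilon_y\Big]\|y\|_2 ,
\]
where $\epsilon_\A^{(r)},\epsilon_\A,\epsilon_y$ bound $\|\E\|_{op}^{(r)}/\|\A\|_{op}^{(r)}$, $\|\E\|_{op}/\|\A\|_{op}$ and $\|z\|_2/\|y\|_2$. Their tail condition makes the denominator positive, and Lemma \ref{width} shows that it is at most $\|y\|_2$. Hence $\epsilon'_{\A,r,y}$ bounds both $\|\hat y-\Ah(X)\|_2$ and $\xi\sqrt{1-\delta_r}\|X_{[r]}\|_F$. For this tolerance the middle term of \eqref{main} is absorbed by $\eta$, and \eqref{oldbound} follows from \eqref{main} and \eqref{compare}.
\end{remark}

\begin{remark}
The threshold in \eqref{cond} may be the largest valid one. The restriction $\xi<1$ excludes only a degenerate case of the program in \cite{HWZW}: if $\xi\ge1$, then $\epsilon'_{\A,r,y}\ge\|\hat y\|_2$ and $X^*=0$. For $p=1/2$ and $a=2$, condition \eqref{oldcond} reads $\delta_{4r}<\frac53(1+\epsilon_\A^{(4r)})^{-2}-1$, whereas \eqref{cond} allows $\delta_{4r}<\sqrt3/2$. Of course, the right side of \eqref{main} is small compared with $\|X_{[r]}\|_F$ only when $\xi$ is small.
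\end{remark}

\section{Proofs of the main results}

We begin with three published facts.

\begin{lemma}\label{known}
(a) {\rm(\cite{YS,Fo})} For $A,B\in\R^{m\times n}$,
\[
\sum_i|\sigma_i(A)^p-\sigma_i(B)^p|\le\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p .
\]
(b) {\rm(\cite{Ba,Pa})} Every extreme point of the set of positive semidefinite solutions of $M$ linear equations has a rank $d$ with $d(d+1)/2\le M$.

\noindent(c) {\rm(\cite{CP})} For $0<\delta<1$ there is $K(\delta)$ such that, for all $s\ge1$ and $m\le n$, some linear map on $\R^{m\times n}$ with at most $K(\delta)sn$ measurements has $\delta_s\le\delta$.
\end{lemma}

The next lemma is the usual block decomposition.

\begin{lemma}\label{width}
Suppose that $L\|Y\|_F\le\|\B(Y)\|_2\le U\|Y\|_F$ whenever $\operatorname{rank}Y\le s$. For $0<q\le1$ and all $Z$,
\begin{align*}
\|\B(Z)\|_2&\le U(\|Z_{[s]}\|_F+s^{1/2-1/q}\|Z\|_q),\\
L\|Z\|_F&\le\|\B(Z)\|_2+(L+U)s^{1/2-1/q}\|Z\|_q .
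\end{align*}
\end{lemma}
\begin{proof}
Split the singular value decomposition of $Z$ into consecutive blocks $Z_0,Z_1,\dots$ of $s$ terms. Then $\sum_{i\ge1}\|Z_i\|_F\le s^{1/2-1/q}\sum_{i\ge0}\|Z_i\|_q\le s^{1/2-1/q}\|Z\|_q$. Both claims follow from the triangle inequality.
\end{proof}

We shall also use the estimates
\begin{align}\label{basic}
\sigma_{2s}\le s^{-1/p}\Psi_s(X),\qquad\|X_{[2s]^c}\|_*\le s^{-\gamma}\Psi_s(X)\qquad(M\ge sm).
\end{align}
To see them, put $S^p=\sum_{s<i\le k_s}\sigma_i^p$. Then $s\sigma_{2s}^p\le S^p$ and $\sum_{2s<i\le k_s}\sigma_i\le\sigma_{2s}^{1-p}S^p\le s^{-\gamma}S$. The weights of the nonzero terms of $\Gamma_{k_s}$ are at least $s^\gamma$.

The following lemma is the main tool. Its proof uses the factorization of Burer and Monteiro \cite{BM} and a dimension count in the second-order condition, a device familiar from \cite{BVB}. Here the factors carry different weights, so the count controls every singular value of the multiplier.

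\begin{lemma}\label{index}
Let $\B:\R^{m\times n}\to\R^M$ be linear, let $T\in\R^{m\times n}$, and let $0<\omega_1\le\dots\le\omega_{M+1}$. There are matrices $W_1,\dots,W_{M+1}$ of rank at most one with $\B(\sum_jW_j)=\B(T)$ and
\[
\sum_j\omega_j\|W_j\|_F\le V:=\max\Big\{\sum_{i=1}^m\omega_{j_i+1}\sigma_i(T):\ j_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^mj_i\le M\Big\}.
\]
\end{lemma}
\begin{proof}
Fix $\rho>0$. Write $W=\sum_jx_jy_j^\top$, and take a global minimizer of the smooth coercive function
\[
\frac12\sum_{j=1}^{M+1}\omega_j(\|x_j\|_2^2+\|y_j\|_2^2)+\frac\rho2\|\B(W-T)\|_2^2 .
\]
Put $A=\rho\B^*\B(T-W)$. The first-order conditions are $\omega_jx_j=Ay_j$ and $\omega_jy_j=A^\top x_j$. They give $\omega_j\|x_j\|_2^2=\omega_j\|y_j\|_2^2=x_j^\top Ay_j$, and so
\begin{align}\label{first}
\sum_j\omega_j\|x_jy_j^\top\|_F+\rho\|\B(T-W)\|_2^2=\langle A,T\rangle .
\end{align}
The second derivative in a direction $(\dot x_j,\dot y_j)_j$ is nonnegative:
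\[
\sum_j\big[\omega_j(\|\dot x_j\|_2^2+\|\dot y_j\|_2^2)-2\dot x_j^\top A\dot y_j\big]+\rho\Big\|\B\Big(\sum_j(\dot x_jy_j^\top+x_j\dot y_j^\top)\Big)\Big\|_2^2\ge0 .
\]
Let $u_i,v_i$ be the singular vectors of $A$, and take $\dot x_j=\sum_ic_{ij}u_i$ and $\dot y_j=\sum_ic_{ij}v_i$. The first sum becomes $2\sum_{i,j}(\omega_j-\sigma_i(A))c_{ij}^2$. The last term vanishes when $(c_{ij})$ satisfies $M$ homogeneous linear equations. Therefore at most $M$ pairs $(i,j)$ have $\omega_j<\sigma_i(A)$.

Let $j_i$ be the number of such $j$ for a given $i$. Then $\sum_ij_i\le M$ and $\sigma_i(A)\le\omega_{j_i+1}$. Von Neumann's trace inequality gives $\langle A,T\rangle\le V$. By \eqref{first}, the matrices $x_jy_j^\top$ stay bounded and $\B(T-W)\to0$ as $\rho\to\infty$. A convergent subsequence proves the lemma.
\end{proof}

We now adapt the weights to the spectrum of $X$.

\begin{lemma}\label{reduce}
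Let $\B:\R^{m\times n}\to\R^M$ be linear, with $m\le M$, and let $1\le k\le\sqrt M$. There are $W',W''$ with
\[
\B(W'+W'')=\B(X_{[k]^c}),\qquad\|W'\|_p\le3^{1/p}\Gamma_k,\qquad\|W''\|_*\le3^{1/p}k^{-\gamma}\Gamma_k .
\]
\end{lemma}
\begin{proof}
We may assume $\Gamma_k>0$. Put
\[
N_i=\max\{k+i,M/k\},\qquad a_i=\frac{M}{\Gamma_k}\Big(\frac M{N_i}\Big)^\gamma\sigma_{k+i}.
\]
The sequence $(a_i)$ is nonincreasing and has sum $M$. Hence $n_j=\#\{i:a_i\ge j\}$ is nonincreasing and $\sum_{j\ge1}n_j\le M$. Choose the nondecreasing weights $\omega_j=(M/N_{n_j+1})^\gamma$.

If $i\le n_j$, then $\omega_j\le(M/N_i)^\gamma$, so $\omega_j\sigma_{k+i}\le\Gamma_ka_i/M$. If $i>n_j$, then $\omega_j\sigma_{k+i}\le\Gamma_ka_{n_j+1}/M<\Gamma_kj/M$. Thus, for $T=X_{[k]^c}$, each sum in the definition of $V$ is at most
\[
\frac{\Gamma_k}M\sum_{i=1}^m(a_i+j_i+1)\le3\Gamma_k .
\]
Take $W_j$ from Lemma \ref{index}, and let $W'=\sum_{j\le k}W_j$ and $W''=\sum_{j>k}W_j$.

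Since $1\le k\le M/k$, we have $N_{n_j+1}\le n_j+2M/k$. Therefore $\sum_{j\le k}\omega_j^{-1/\gamma}\le3$, and H\"older's inequality gives
\[
\|W'\|_p^p\le\sum_{j\le k}\|W_j\|_F^p\le\Big(\sum_j\omega_j\|W_j\|_F\Big)^p\Big(\sum_{j\le k}\omega_j^{-1/\gamma}\Big)^{1-p}\le3\Gamma_k^p .
\]
For $j>k$ we have $n_j\le M/k$, so $\omega_j\ge(k/3)^\gamma$. Hence $\|W''\|_*\le3\Gamma_k(3/k)^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $k=k_r$, $\Psi=\Psi_r(X)$ and $\Delta=r^{1/2-1/p}\Psi$. Constants $C_p$ depend only on $p$. On matrices of rank at most $r$,
\begin{align}\label{hat}
(1-\xi)\sqrt{1-\delta_r}\|Y\|_F\le\|\Ah(Y)\|_2\le2\|Y\|_F .
\end{align}

\emph{Step 1: the optimal value.} As in arguments with the quotient property \cite{Wo,SY}, we compare $X^*$ with a feasible point other than $X$. We claim that
\begin{align}\label{value}
\|X^*\|_p^p\le\|X_{[k]}\|_p^p+C_p\Gamma_k^p .
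\end{align}
Apply Lemma \ref{reduce} to $\Ah$, and put $S=\|W''\|_*$. It suffices to find $\tilde W$ of rank at most $C_pk$, with $\|\tilde W\|_*\le S$, such that $X'=X_{[k]}+W'+\tilde W$ is feasible. Indeed, then $\|\tilde W\|_p\le(C_pk)^\gamma S$, and \eqref{value} follows from $\|X^*\|_p\le\|X'\|_p$. We may assume $S>0$. Let $W''=U\Sigma V^\top=\sum_ls_lu_lv_l^\top$ be a thin singular value decomposition.

Suppose that $k=\lfloor\sqrt M\rfloor$. Among positive semidefinite $Y$ with $\Ah(UYV^\top)=\Ah(W'')$, those of least trace form a nonempty compact face. Let $Y$ be an extreme point of this face. Then $\tr Y\le S$. Since $M<(k+1)^2$, Lemma \ref{known}(b) gives $\operatorname{rank}Y\le2k$. Take $\tilde W=UYV^\top$.

Otherwise $\Gamma_k\le\nu k^{1/p-1/2}$, so $S\le3^{1/p}\nu\sqrt k$. We use Maurey's empirical method \cite{Pi}. Let $\tilde W$ be the average of $N=\lceil4\cdot9^{1/p}\rceil k$ independent matrices, each equal to $Su_lv_l^\top$ with probability $s_l/S$. Then $\mathbb E\,\Ah(X')=\Ah(X)$, and \eqref{hat} gives
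\[
\mathbb E\|\hat y-\Ah(X')\|_2^2\le\epsilon^2+4S^2/N\le\eta^2 .
\]
Some realization is feasible, which proves \eqref{value}.

\emph{Step 2: the cone inequality.} Put $D=X^*-X_{[k]}$. Lemma \ref{known}(a) gives
\[
\|X^*\|_p^p\ge\|X_{[r]}\|_p^p-\|D_{[r]}\|_p^p+\|D_{[r]^c}\|_p^p-\sum_{r<i\le k}\sigma_i^p .
\]
With \eqref{value}, this yields
\begin{align}\label{cone}
\|D_{[r]^c}\|_p^p\le\|D_{[r]}\|_p^p+C_p\Psi^p .
\end{align}
By \eqref{basic}, $\|X_{[k]^c}\|_*\le\sqrt r\Delta$ and $\|X_{[k]^c}\|_F^2\le\sigma_{2r}\|X_{[k]^c}\|_*\le\Delta^2$. Both $X$ and $X^*$ are feasible, so Lemma \ref{width} gives
\begin{align}\label{tube}
\|\Ah(D)\|_2\le2\eta+4\Delta .
\end{align}
Define $\mathcal N(D)=\|D\|_F+r^{1/2-1/p}\|D\|_p$. The left side of \eqref{main} is at most $C_p(\mathcal N(D)+\Delta)$, so it remains to bound $\mathcal N(D)$.

\emph{Step 3: the unperturbed map.} Put $g=(\delta^\star-\delta_\ell)/4$. A distance-to-failure argument, as used for convex recovery in \cite{RBA}, shows that
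\begin{align}\label{gap}
\|Z_{[r]^c}\|_p\le\|Z_{[r]}\|_p\quad\Longrightarrow\quad\|\A(Z)\|_2\ge g\|Z\|_F .
\end{align}
If $Z$ violated this, the map $\A'=\A-\A(Z)\langle Z,\cdot\rangle/\|Z\|_F^2$ would satisfy $\delta_\ell(\A')\le\delta_\ell+2\sqrt2g+g^2<\delta^\star$. But $\A'(Z_{[r]})=\A'(-Z_{[r]^c})$, so $Z_{[r]}$ would not be a unique minimizer for $\A'$.

Let $\lambda=\min\{1,\|D_{[r]}\|_p/\|D_{[r]^c}\|_p\}$, with $\lambda=1$ if $D_{[r]^c}=0$. If $\lambda<1-g/3$, then \eqref{cone} gives $\|D\|_p^p\le2C_p\Psi^p/(1-(1-g/3)^p)$. Otherwise apply \eqref{gap} to $Z=D_{[r]}+\lambda D_{[r]^c}=\lambda D+(1-\lambda)D_{[r]}$. This gives
\[
g\|D_{[r]}\|_F\le\|\A(D)\|_2+\frac{\sqrt2g}3\|D_{[r]}\|_F ,
\]
so $\|D_{[r]}\|_p\le2r^{1/p-1/2}\|\A(D)\|_2/g$. In either case, \eqref{cone} and Lemma \ref{width} imply
\begin{align}\label{stable}
\mathcal N(D)\le C_1(\|\A(D)\|_2+\Delta),\qquad C_1=C_1(p,g).
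\end{align}
Here we used $1-\delta_r\ge4g$.

\emph{Step 4: the perturbation.} Set $\xi_0=1/(2C_1)$. Lemma \ref{width} gives $\|\E(D)\|_2\le\xi\mathcal N(D)$. If $\xi\le\xi_0$, then \eqref{tube} and \eqref{stable} give $\mathcal N(D)\le2C_1(2\eta+5\Delta)$.

If $\xi>\xi_0$, we use \eqref{value} directly:
\[
r^{1/2-1/p}\|D\|_p\le C_p(\|X_{[r]}\|_F+\Delta)\le C_p(\xi_0^{-1}\xi\|X_{[r]}\|_F+\Delta).
\]
The second inequality of Lemma \ref{width}, applied to $\Ah$ with \eqref{hat} and \eqref{tube}, now bounds $\|D\|_F$ by the right side of \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We choose, in this order, a small negative power $\tau$ of two, a small $\theta\in(0,1)$, a large integer $b\ge t$, and a large $C_0\ge4b^2$. The constants implied by $\lesssim$ depend only on $p$ and $\delta$, and not on these choices. By orthogonal invariance, assume $X$ is diagonal with $X_{ii}=\sigma_i$. Put
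\[
R=br,\qquad k=k_R,\qquad\Psi=\Psi_R(X),\qquad\lambda=R^{-1/p}\Psi .
\]
By \eqref{basic}, $\|X_{[2R]^c}\|_*\le R\lambda$. It suffices to obtain $\|X-X^*\|_F\gtrsim\max\{\eta,\theta\sqrt R\lambda\}$. Maps with fewer than $M$ measurements are padded with zeros.

\emph{Step 1: large tolerance.} Suppose that $\eta\ge\theta\sqrt R\lambda$. Let $N=BR$, where the integer $B\ge4$ is large in terms of $p$ and $\theta$. Take $z=0$ and a map with $\delta_N(\A)\le\delta$, which exists for large $C_0$. Put $T=X_{[N]^c}$. Since $\sigma_N\le2\lambda/B$ and $\|T\|_*\le R\lambda$, Lemma \ref{width} gives
\[
\|T\|_F+\|\A(T)\|_2\lesssim\lambda\sqrt{R/B}\le\eta/(\theta\sqrt B).
\]
Thus $X_{[N]}$ is feasible. By Lemma \ref{known}(a), $D=X^*-X_{[N]}$ satisfies $\|D_{[N]^c}\|_p\le\|D_{[N]}\|_p$. Lemma \ref{width} then gives $\|\A(D)\|_2\lesssim\|D\|_F$.

If $X^*=0$, the error is $\|X\|_F\ge\eta$. Otherwise the constraint is active, since we could shrink $X^*$ if it were not. Hence
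\[
\eta=\|\A(D-T)\|_2\lesssim\|X-X^*\|_F+\eta/(\theta\sqrt B),
\]
which proves the claim for large $B$.

From now on $\nu\le\eta<\theta\sqrt R\lambda$. In particular $\Psi>0$ and $m>R$. We also have
\begin{align}\label{nu}
\nu k^{1/p-1/2}\lesssim\Psi .
\end{align}
This is immediate if $k=2R$. If $k>2R$, the definition of $k$ gives $\nu(k-1)^{1/p-1/2}<\Gamma_{k-1}\le k^\gamma\sigma_k+\Gamma_k\lesssim\Psi$.

\emph{Step 2: a partition of the tail.} For each $i>2R$ with $\sigma_i>0$, put
\[
J_i=\begin{cases}\min\{i,k\},&i\le2M/k,\\ M(M/i)^\gamma\sigma_i/\Psi,&i>2M/k.\end{cases}
\]
Then $\sum_iJ_i\le3M$. Moreover $J_i\le\min\{i,k\}$ in both cases. In the second case this holds because $\Gamma_k$ contains at least $M/k$ terms that are no smaller than $(M/i)^\gamma\sigma_i$. For $d\in2^{\mathbb Z}$, define
\[
I_d=\{i:d\le J_i<2d\},\qquad\mu_d=\sum_{i\in I_d}\sigma_i,\qquad Q=\sum_dd^{1-p}\mu_d^p .
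\]
We bound three parts of $\Psi$ by $Q$.
\begin{itemize}
\item Each $I_d$ contains at most $d$ indices $i\le k$. By H\"older's inequality, $\sum_{2R<i\le k}\sigma_i^p\le Q$.
\item The indices $k<i\le2M/k$ lie in a single $I_d$, with $d>k/2$. They contribute at most $2^\gamma Q^{1/p}$ to $\Gamma_k$.
\item Let $I_d$ contain $n_d$ indices $i>2M/k$. These satisfy $\sigma_i\ge d\Psi M^{-1/p}i^\gamma$. As $\sum_{i=1}^{n_d}i^\gamma\ge pn_d^{1/p}$, we get $d^{1-p}\mu_d^p\ge p^pdn_d\Psi^p/M$. So all such indices contribute at most $2(\Psi/M)\sum_ddn_d\lesssim\Psi^{1-p}Q$ to $\Gamma_k$.
\end{itemize}
Therefore
\begin{align}\label{Q}
\Psi\lesssim\Big(\sum_{R<i\le2R}\sigma_i^p\Big)^{1/p}+Q^{1/p}+\Psi^{1-p}Q .
\end{align}

\emph{Step 3: the transformation.} Call $d$ \emph{large} if $I_d\neq\emptyset$ and $\tau d\ge4R$. Every large $d$ is at most $k$. Let $I_0$ be the union of the other sets $I_d$, and put $\mu_0=\sum_{i\in I_0}\sigma_i$. Write $P_dZ$ for the submatrix of $Z$ with rows and columns in $I_d$.

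By Lemma \ref{known}(c), choose $\G$ on $\R^{m\times n}$ with $\delta_R(\G)\le\delta/4$. For each large $d$, choose $\G_d$ on $\R^{I_d\times I_d}$ with $\delta_{144\tau d}(\G_d)\le1/2$. With $w=\sqrt{\delta/12}$, set
\[
\B(Z)=\Big(\G(Z),\ \big(w\G_d(P_dZ)\big)_{d\text{ large}},\ \big(wR^{-1/2}\tr P_dZ\big)_{d\text{ large or }d=0}\Big).
\]
The number of measurements is at most $K(\delta/4)Rn+432K(1/2)\tau M+m$. This is less than $M$ for small $\tau$ and large $C_0$. The blocks are disjoint, so for $\operatorname{rank}Z\le R$ we have $\sum_d\|P_dZ\|_F^2\le\|Z\|_F^2$ and $\sum_d(\tr P_dZ)^2\le\|Z\|_*^2\le R\|Z\|_F^2$. Hence $\delta_R(\B)\le\delta/2$.

Next we place a chosen matrix in the kernel by a rank-one change of the map, as in the counterexamples of \cite{DG,CZ}. Let $E_R$ be the diagonal matrix whose first $R$ diagonal entries are one and whose other entries are zero. Define
\[
\beta=\sigma_{R+1}+\theta\lambda,\qquad H=\beta E_R+X_{[R]^c},\qquad\phi(Z)=\frac{\langle E_R,Z\rangle}{\beta R},\qquad\A(Z)=\B(Z-\phi(Z)H).
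\]
Then $\A(H)=0$. Since $\|H_{[R]}\|_F=\sqrt R\beta$ and $\|H\|_*\le2R\beta+R\lambda$, Lemma \ref{width} gives $\|\B(H)\|_2\le6\sqrt R\beta/\theta$. For $\operatorname{rank}Z\le tr$ we have $|\langle E_R,Z\rangle|\le\sqrt{tr}\|Z\|_F$, and so
\[
\|\A(Z)-\B(Z)\|_2\le6\theta^{-1}\sqrt{t/b}\,\|Z\|_F .
\]
Thus $\delta_{tr}(\A)\le\delta$ for large $b$. Let $z$ have norm $\epsilon$ and be supported on a padded coordinate. The constraint in \eqref{P} becomes $\|\A(W-X)\|_2\le\nu$.

\emph{Step 4: an accurate minimizer has a small tail.} Suppose, for a contradiction, that some minimizer $X^*=X+Z$ has $\|Z\|_F\le\frac12\theta\sqrt R\lambda$. Then $|\phi(Z)|\le1/2$.

The matrix $X-H=X_{[R]}-\beta E_R$ is feasible, and $|\sigma_i-\beta|\le\sigma_i+\theta\lambda$ for $i\le R$. Hence $\|X^*\|_p^p\le\|X_{[R]}\|_p^p+\theta^p\Psi^p$. Mirsky's inequality $\sum_i(\sigma_i(X^*)-\sigma_i)^2\le\|Z\|_F^2$ gives $\|X^*_{[2R]}\|_p^p\ge\|X_{[2R]}\|_p^p-(2R)^{1-p/2}\|Z\|_F^p$. Subtracting,
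\begin{align}\label{small}
\sum_{R<i\le2R}\sigma_i^p+\|X^*_{[2R]^c}\|_p^p\le3\theta^p\Psi^p .
\end{align}
Let $j,l$ range over powers of two. Since $\|X^*_{[j]^c}\|_*\le\sum_{l\ge j}l\sigma_l(X^*)$ and $p<1$,
\begin{align}\label{hardy}
\sum_{j\ge4R}j^{1-p}\|X^*_{[j]^c}\|_*^p\le\sum_{l\ge4R}l^p\sigma_l(X^*)^p\sum_{j\le l}j^{1-p}\lesssim\sum_{l\ge4R}l\sigma_l(X^*)^p\lesssim\theta^p\Psi^p .
\end{align}

\emph{Step 5: the measurements force a large tail.} For $d$ large or $d=0$, put
\[
Y_d=P_dX^*,\qquad T_d=(1+\phi(Z))P_dX,\qquad U_d=Y_d-T_d=P_d(Z-\phi(Z)H).
\]
We have $\tr T_d=\|T_d\|_*\ge\mu_d/2$, and feasibility gives $|\tr U_d|\le\sqrt R\nu/w$. Passing to a submatrix does not increase singular values. Thus, for every $j$,
\begin{align}\label{block}
\|T_d\|_*-\sqrt R\nu/w\le\|Y_d\|_*\le\|(Y_d)_{[j]}\|_*+\|X^*_{[j]^c}\|_* .
\end{align}

For $d=0$, let $j$ be the power of two in $[4R,8R)$. By \eqref{small}, $\sigma_{2R}\lesssim\theta\lambda$, so
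$\|(Y_0)_{[j]}\|_*\le\sqrt j\|Z\|_F+j\sigma_{2R}\lesssim\theta R\lambda$.
Now \eqref{hardy} and \eqref{block} give $\mu_0\lesssim\theta R\lambda$. The values of $d$ that are not large therefore contribute at most a constant times $(R/\tau)^{1-p}\mu_0^p\lesssim\tau^{p-1}\theta^p\Psi^p$ to $Q$.

For large $d$, take $j=\tau d$. Every $i\in I_d$ satisfies $i\ge d$, and feasibility gives $\|\G_d(U_d)\|_2\le\nu/w$. Lemma \ref{width} for $\G_d$, with $q=1$ and $s=144j$, yields
\[
\|(Y_d)_{[j]}\|_*\le\sqrt j\|U_d\|_F+2j\sigma_d\le\sqrt{2j}\,\nu/w+\tfrac14(\|Y_d\|_*+\|T_d\|_*)+2j\sigma_d .
\]
Insert this in the right inequality of \eqref{block}, absorb $\frac14\|Y_d\|_*$, and then use the left inequality. The result is
\[
\mu_d\lesssim\sqrt{\tau d}\,\nu+\tau d\sigma_d+\|X^*_{[\tau d]^c}\|_* .
\]
Raise this to the power $p$, multiply by $d^{1-p}$, and sum over large $d$. The three sums are bounded by means of \eqref{nu}, the estimate $\sum_dd\sigma_d^p\le2\sum_{R<i\le k}\sigma_i^p$, and \eqref{hardy}, respectively. Altogether,
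\[
Q\lesssim(\tau^{p/2}+\tau^p+\tau^{p-1}\theta^p)\Psi^p .
\]
Choose $\tau$ small and then $\theta$ small. This estimate and \eqref{small} contradict \eqref{Q}. Hence every minimizer satisfies $\|X-X^*\|_F>\frac12\theta\sqrt R\lambda$, as required.
\end{proof}

\section{An example}

Fix $t=2$ and $0<\delta<1/\sqrt2$. Let $m=n$, $M=\lceil C_0rn\rceil$, $\E=0$, $z=0$ and $\eta=0$, with $n/r$ large. Suppose that $X$ has a flat tail, $\sigma_i=\sigma>0$ for $r<i\le n$. Then $k_r=k_{br}=\lfloor\sqrt M\rfloor$, and both $\Psi_r(X)$ and $\Psi_{br}(X)$ have order
\[
\sigma M^{1/(2p)}+\sigma M^\gamma\sum_{\sqrt M<i\le n}i^{-\gamma}.
\]
By Theorems \ref{upper} and \ref{lower}, the worst-case error over maps with $\delta_{2r}\le\delta$ satisfies
\[
\sup_{\A}\frac{\|X-X^*\|_F}{\sigma\sqrt r}\asymp
\begin{cases}
n/r,&1/2<p<1,\\
(n/r)\log(n/r),&p=1/2,\\
(n/r)^{1/(2p)},&0<p<1/2,
\end{cases}
\]
with constants depending only on $p$ and $\delta$.

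On this scale, the earlier bound \eqref{oldbound} is $(n/r)^{1/p}$ and the usual guarantee for the nuclear norm is $n/r$. So for this spectrum, Schatten $p$-minimization meets the convex guarantee for all these maps exactly when $p>1/2$. The Barvinok--Pataki bound alone would put the constant weight $M^{\gamma/2}$ in $\Gamma_k$ and give $(n/r)^{(1+p)/(2p)}$. That is too large by a power of $n/r$ for every $p$, so the decaying weights obtained from Lemma \ref{index} are needed.

\section{Conclusion}

We have identified the quantity that governs the Frobenius error of Schatten $p$-minimization under the RIP. The upper bound holds in the completely perturbed model at the unperturbed threshold. The lower bound holds for every matrix and matches it up to constant factors in the error and the rank. Both results concern global minimizers of \eqref{P}, and the best dependence of the constants on $p$ is left open.

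\end{document}
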